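# A Complexity Dichotomy for Point Constraints over Nested Temporal Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we classify the complexity of qualitative reasoning about instants observed at a fixed number of nested dense scales. For every finite set of multi-scale relations, of any arity, satisfiability is in P or NP-complete. Once redundant scales are removed, the boundary can be read one scale at a time. The problem is in P if, at each scale, the expressible single-scale relations lie in one of the tractable classes of Bodirsky and Kára, and it is NP-complete otherwise. The dichotomy carries over to finite languages on multi-scale intervals and boxes that contain the relation *meets* on each axis, even when intervals may become points at coarse scales.

## 1 Introduction

Qualitative temporal reasoning describes events by their relative positions, without dates or durations. A central aim of the field is to know which sets of relations, or *languages*, make satisfiability tractable. At a single scale, the answer is known for the fragments of Allen's algebra (Allen 1983; Nebel and Bürckert 1995; Krokhin, Jeavons, and Jonsson 2003). It is also known for all languages on instants, whatever their arity (Bodirsky and Kára 2010a).

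Temporal information often comes with several degrees of precision: two events may fall on the same day, and yet one may be minutes ahead of the other (Euzenat 2001; Cohen-Solal, Bouzid, and Niveau 2015). Cohen-Solal (2026) models $m$ nested scales by the lexicographic order on $\mathbb Q^m$. He obtains tractability when each scale carries a relation of the point algebra, or a preconvex Allen relation. He leaves open the setting in which intervals can become points.

These results concern binary relations that are specified separately at each scale. They do not cover a constraint such as "$x$ falls on a later day than $y$, or in a later minute than $z$". The single-scale classification does not settle the matter either. Indeed, the coarse solution determines which variables are compared at the fine scale, and the fine constraints in turn restrict the coarse solution.

The closest classifications each lack part of this structure. Bodirsky and Wrona (2012) treat one equivalence relation, and Bodor (2022) covers nested ones, in both cases without an order. Bodirsky et al. (2024) treat several independent time axes, for languages containing the basic relations. Bodirsky and Grzywaczyk (2026) characterize definability in fixed-point logic when there are finitely many coarse granules, each a copy of $\mathbb Q$.

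In this article, we classify all finite languages on instants, for every fixed number of nested scales. A language induces at each scale a single-scale language, its *slice*, which records what it can express about the subdivisions of one granule. We prove that, after redundant scales are removed, satisfiability is in P if every slice lies in a Bodirsky–Kára class, and is NP-complete otherwise (Theorem 19). The class may differ from scale to scale. This confirms the Bodirsky–Pinsker dichotomy conjecture (Bodirsky, Pinsker, and Pongrácz 2021) for all first-order reducts of the multi-scale time line. We then derive a dichotomy for interval and box languages that contain *meets* on each axis, including in the setting left open by Cohen-Solal (Corollary 22).

Most of the work goes into the algorithm. Like those of Bodirsky and Kára (2010a; 2010b), it repeatedly selects variables that can come first, using a Boolean problem (see also Mottet and Pinsker 2022). It also propagates entailed equalities, as in Nelson and Oppen (1979). Two difficulties are new. The first coarse granule must be chosen so that its contents are solvable at all finer scales. Moreover, partial solutions must be combined by operations that are known to behave well at only one scale each.

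Section 2 presents the model and the results we use. Sections 3.1 and 3.2 introduce slices and put languages in a normal form. Sections 3.3 and 3.4 show how to combine partial solutions, and Section 3.5 shows how to find the first granule. Section 3.6 proves the dichotomy, which Section 3.7 transfers to other entities and scales.

## 2 Background

This section covers multi-scale time (Section 2.1), the algebraic tools (Section 2.2), and the single-scale classification (Section 2.3).

### 2.1 Multi-Scale Qualitative Reasoning

We use the model of Cohen-Solal (2026), numbering the scales from $1$, the coarsest, to $m$.

**Definition 1.** The set of instants is $T=T_m=\mathbb Q^m$. We write $a=_i b$ if $a$ and $b$ have the same first $i$ coordinates. The classes of $=_i$ are the *granules* of scale $i$; there is one granule of scale $0$. We write $a\prec_i b$ if $a=_{i-1}b$ and $a_i<b_i$.

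The *basic relations* are equality and the relations $\prec_i$ and $\succ_i$. The *type* of a pair is the basic relation it satisfies. The *level* $\ell(\xi)$ of a type $\xi$ is $i$ for $\prec_i$ and $\succ_i$, and $m+1$ for equality. We put $D_i={\prec_i}\cup{\succ_i}$.

A *language* $\Gamma$ is a set of relations on $T$, each defined by a Boolean combination of basic relations. For finite $\Gamma$, $\mathrm{CSP}(\Gamma)$ is the satisfiability problem for conjunctions of constraints from $\Gamma$.

This problem is in NP, because a satisfiable instance with $n$ variables has a solution in $\{1,\dots,n\}^m$. We allow $m=0$, in which case $T$ is a single point.

Let $G=G_m$ be the group of type-preserving permutations of $T$. It contains the translations and the positive rescalings of one coordinate. Two finite tuples with the same pairwise types lie in the same $G$-orbit. Hence the relations of Definition 1 are exactly the $G$-invariant ones, that is, those first-order definable from the basic relations.

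The sets $T^-$, $T^0$ and $T^+$ consist of the instants whose first coordinate is negative, zero and positive, respectively. Thus $T^\pm\cong T_m$ and $T^0\cong T_{m-1}$. We put $T^{\geq}=T^0\cup T^+$, and we write $G^*$ for the setwise stabilizer of $T^0$.

A *relabelling of scale $i$* applies, inside each granule of scale $i-1$, an injection $\mathbb Q\to\mathbb Q$ to the $i$-th coordinate. The injection may depend on the granule.

### 2.2 Polymorphisms and Canonical Operations

A *clone* is a set of operations that contains the projections and is stable under composition. It is *closed* if it contains every operation that agrees on each finite set with one of its members.

The operations preserving $\Gamma$ form a closed clone $\mathrm{Pol}(\Gamma)$, whose unary members are the *endomorphisms*. A relation is preserved by $\mathrm{Pol}(\Gamma)$ if and only if it is *pp-definable* from $\Gamma$, that is, definable by an existentially quantified conjunction of atomic formulas (Bodirsky and Nešetřil 2006). Conversely, a closed clone contains every operation preserving its invariant relations. We refer to Bodirsky (2021) for these notions and for pp-constructions.

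We use *compactness* in the following form, which follows from König's lemma. Consider requirements on an operation, each concerning the types among finitely many of its values. If any finitely many of them can be met in a closed clone containing $G$, then all can be met in it at once. The same holds for closed monoids of unary maps.

**Theorem 2** (Bodirsky and Pinsker 2016, Theorem 5). *Let $H$ be an extremely amenable permutation group on a countable set $A$, and let $f\colon A\to T$. The closure of $\{\alpha f\delta : \alpha\in G,\ \delta\in H\}$ contains a map $f'$ such that the type of $(f'(a),f'(b))$ depends only on the $H$-orbit of $(a,b)$.*

Replacing $f$ by $f'$ is called *canonizing for $H$*. A $k$-ary operation is *canonical* if it has this property for $H=G^k$.

The group $G_1$ is extremely amenable (Pestov 1998), and this property is stable under products and extensions (Kechris, Pestov, and Todorcevic 2005). Since $G_m$ is an extension of $G_1$ by a power of $G_{m-1}$, Theorem 2 applies to all countable products of groups $G_j$. Every group for which we canonize has this form.

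### 2.3 Single-Scale Temporal Reasoning

Relations on $T_1=\mathbb Q$ are called *temporal*. Fix increasing maps $\iota_1,\iota_2,\iota_3$ of $\mathbb Q$ such that $\iota_1(x)<\iota_2(x)<\iota_3(x)<\iota_1(y)$ whenever $x<y$. With $z=\min(x,y)$, consider the following operations.

- $\mathrm{mi}(x,y)$ is $\iota_1(z)$ if $x=y$, $\iota_2(z)$ if $x>y$, and $\iota_3(z)$ if $x<y$.
- $\mathrm{mx}(x,y)$ is $\iota_1(z)$ if $x\neq y$, and $\iota_2(z)$ otherwise.
- $\mathrm{lex}$ orders the pairs $(x,y)$ lexicographically.
- $\mathrm{pp}$ puts first the pairs with $x\leq0$, ordered by $x$ alone, and then the others, ordered by $y$ alone.
- $\mathrm{ll}$ refines $\mathrm{pp}$ by breaking ties in increasing order of the other argument.

The *dual* of $f$ is $-f(-x,-y)$. The *eight operations* are $\min$, $\mathrm{mi}$, $\mathrm{mx}$, $\mathrm{ll}$ and their duals.

**Theorem 3** (Bodirsky and Kára 2010a; Bodirsky 2021, Chapter 12). *A finite temporal language preserved by a constant operation or by one of the eight operations has its CSP in P. Every other finite temporal language pp-constructs $K_3$, and its CSP is NP-complete.*

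*Moreover, a closed clone containing $G_1$ contains $\mathrm{pp}$ if it contains $\min$, $\mathrm{mi}$ or $\mathrm{mx}$, and it contains $\mathrm{lex}$ if it contains $\mathrm{ll}$.*

## 3 Contributions

### 3.1 Slices and Tame Clones

In this section, we define the objects that appear in the classification.

**Definition 4.** For a temporal relation $R$, let $R^{(i)}$ consist of the tuples of instants that lie in a common granule of scale $i-1$ and whose $i$-th coordinates satisfy $R$. The *slice* $\Gamma_i$ is the set of all $R$ such that $R^{(i)}$ is pp-definable from $\Gamma$.

Scale $i$ is *redundant* if some endomorphism of $\Gamma$ has no pair of level $i$ in its range. The language is *reduced* if no scale is redundant.

Every language containing the basic relations is reduced.

**Proposition 5.** *Every language on $T_m$ is homomorphically equivalent to a reduced language on some $T_{m'}$ with $m'\leq m$. In particular, the two have the same CSP.*

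*Proof.* Let $e$ witness that scale $i$ is redundant. Setting the $i$-th coordinate to $0$ preserves all types in the range of $e$. So $\Gamma$ maps homomorphically to its restriction to $\{a:a_i=0\}\cong T_{m-1}$. We iterate. ∎

Let $\mathcal C\supseteq G$ be a closed clone that preserves every $=_i$. When each argument of $f\in\mathcal C$ ranges over a fixed granule of scale $i-1$, the $i$-th coordinate of the value is a function of the $i$-th coordinates of the arguments. We call this function a *local operation* of $f$ at scale $i$.

By translating, each local operation can be obtained with all arguments and the value in one prescribed granule. The local operations therefore form a clone, whose closure we denote by $\mathcal C_i$. It preserves $R$ exactly when $\mathcal C$ preserves $R^{(i)}$. Hence $\mathrm{Pol}(\Gamma)_i=\mathrm{Pol}(\Gamma_i)$. By compactness, each member of $\mathcal C_i$ orders its arguments in the same way as some local operation.

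**Definition 6.** A closed clone $\mathcal C\supseteq G$ is *admissible* if each scale $i$ is of one of two kinds:

- *ordered*: $\mathcal C$ preserves $\prec_i$;
- *unordered*: $\mathcal C$ preserves $D_i$ and contains all relabellings of scale $i$.

It is *tame* if, in addition, each $\mathcal C_i$ contains operations with the following properties.

- **(P)** A binary $f$ such that $f(a,b)<f(a',b')$ whenever $a<0$ and $a<a'\neq0$, and also whenever $a,a'>0$ and $b<b'$.
- **(B)** A ternary $f$ that preserves $\mathbb Q_{\geq0}$ and, for some $\beta\in\{\wedge,\vee,\oplus\}$, satisfies on $\mathbb Q_{\geq0}$ the Boolean identity
$$[f(a,b,c)=0]=[a=0]\mathbin\beta[b=0]\mathbin\beta[c=0].$$

An admissible clone preserves every $=_{i-1}$, since this relation equals both ${\prec_i}\circ{\succ_i}$ and $D_i\circ D_i$.

If $\mathcal C_i$ contains $\min$, $\mathrm{mi}$, $\mathrm{mx}$ or $\mathrm{ll}$, then it has (P) and (B). Indeed, $\mathrm{pp}$ and $\mathrm{ll}$ satisfy (P). For (B), take $o\in\{\min,\mathrm{mi},\mathrm{mx},\mathrm{lex}\}$, translated so that its least value on $\mathbb Q_{\geq0}^2$ is $0$. Then $o(x,o(y,z))$ satisfies (B), with $\beta=\vee,\wedge,\oplus,\wedge$ respectively.

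### 3.2 Structure of Reduced Languages

In this section, we show that a reduced language respects the hierarchy of scales, even if it contains no basic relation. The argument is in the spirit of Mottet and Pinsker (2021).

**Lemma 7.** *The endomorphisms of a reduced language preserve levels.*

*Proof.* We prove this, by induction on $m$, for every closed monoid $\mathcal E\supseteq G$ whose members all have pairs of each level $1,\dots,m$ in their range. The case $m=0$ is trivial. By compactness, there is a finite tuple $F$ whose images under $\mathcal E$ all contain pairs of each of these levels.

A canonical $e\in\mathcal E$ sends level $i$ to some level $\lambda(i)$, and $\lambda$ must permute $\{1,\dots,m\}$. For $i<j$, take $a\prec_i b\prec_j b'$. Both $e(b)$ and $e(b')$ share their first $\lambda(i)-1$ coordinates with $e(a)$, so $\lambda(j)\geq\lambda(i)$. Thus canonical members preserve levels.

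Given any $e\in\mathcal E$, canonize it for the pointwise stabilizer of $T^0$. The result $e'$ gives the same types as $e$ on $T^0$. It preserves levels inside $T^-$ and inside $T^+$, by the previous paragraph. For $a\in T^-$ and $b\notin T^-$, the type of $(e'(a),e'(b))$ does not depend on $a$. This type has level $1$, since $e'(T^-)$ meets several granules of scale $1$. The same holds for $T^+$. So $e'$ preserves the level of every pair that is not contained in $T^0$.

Suppose that $e$ sends a pair of level $j\geq2$ to level $1$. We may assume that this pair lies in $T^0$. Take an image of $F$ that meets as many granules of scale $1$ as possible, and move it by $G$ so that it contains this pair. Applying $e'$ increases the number of granules, a contradiction. So $\mathcal E$ preserves $=_1$. It also preserves $D_1$, since otherwise we could merge two granules in an image of $F$ that meets as few granules as possible.

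Let $\mathcal E^0$ be the closure of the restrictions to $T^0$ of the members preserving $T^0$. Suppose that one of its members has no pair of level $j\in\{2,\dots,m\}$ in its range. Take an image $F'$ of $F$ with the fewest pairs of level $j$, and move one such pair into $T^0$. Choose $e\in\mathcal E$ agreeing with this member on $F'\cap T^0$. Then $e'(F')$ has fewer pairs of level $j$, a contradiction. By induction, $\mathcal E^0$ preserves levels. Translations extend this conclusion to every granule of scale $1$. ∎

**Proposition 8.** *Let $\Gamma$ be reduced and let $\mathcal C=\mathrm{Pol}(\Gamma)$. Then $\mathcal C$ preserves every $=_i$, and no $\mathcal C_i$ contains a constant operation. If every $\mathcal C_i$ has (P), then $\mathcal C$ is admissible.*

*Proof.* The set of images of a given tuple under the endomorphisms is preserved by $\mathcal C$. For a pair of type $\prec_i$, this set is $\prec_i$ or $D_i$, by Lemma 7. This gives the first two claims.

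For the last claim, we first show that every endomorphism agrees on every finite tuple $t$ with an automorphism of $\Gamma$. A canonical endomorphism preserves or reverses each scale, so its range contains a copy of $t$. By canonization, so does the range of any endomorphism. By compactness, there is a finite tuple $F$ whose images all contain a copy of $t$.

As there are finitely many orbits, some image $F'$ of $F$ has an inclusion-minimal set of further images. Each of these can then be mapped back to $F'$. We may assume that $F'$ contains $t$, so every image of $t$ can be mapped back to $t$. Thus the finite restrictions of endomorphisms form a back-and-forth system, and they extend to automorphisms.

Now suppose that some endomorphism violates $\prec_i$. The orders in which unary members of $\mathcal C_i$ can arrange $1,\dots,n$ form a subgroup of the symmetric group $S_n$. For $k<n$, choose a unary $\varphi\in\mathcal C_i$ with $\varphi(k)>\varphi(k+1)$, and let $f$ satisfy (P). The map
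$$x\mapsto f\bigl(x-k+\tfrac12,\ \varphi(x)\bigr)$$
gives a permutation that fixes $1,\dots,k-1$ and moves $k$. By downward induction on $k$, the subgroup is $S_n$.

Hence, for a granule $\gamma$ of scale $i-1$, the stabilizer of $\gamma$ in $\mathrm{Aut}(\Gamma)$ induces a dense group of permutations of the scale-$i$ granules in $\gamma$. The automorphisms that fix all points outside $\gamma$ form a normal subgroup of this stabilizer, acting nontrivially. The infinite symmetric group has no proper nontrivial closed normal subgroup, so this subgroup also acts densely.

Finally, consider two finite tuples with the same levels, and with the same types at every level $j$ for which $\prec_j$ is preserved. The subgroups just found carry one tuple into the $G$-orbit of the other: we correct the order inside one granule at a time, from coarse to fine. So every relabelling of scale $i$ belongs to $\mathcal C$. ∎

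### 3.3 Properties of Canonical Operations

In this section, we build an operation that behaves well at all scales at once. Until Theorem 18, $\mathcal C$ is a tame clone on $T_m$.

We begin with a multi-scale form of the classical fact that canonical orders on products are lexicographic (Fishburn and Graham 1993).

**Lemma 9.** *Let $g$ be a canonical operation that preserves every $=_i$ and such that $x\mapsto g(x,\dots,x)$ preserves levels. There is a word, cut into segments $W_1\cdots W_m$, whose letters are distinct coordinates of the arguments, each with a sign, and which has the following properties.*

1. *If $\bar a$ and $\bar b$ agree on all letters, then $g(\bar a)=g(\bar b)$. If the first letter on which they differ lies in $W_i$, and its signed value is smaller for $\bar a$, then $g(\bar a)\prec_i g(\bar b)$.*
2. *If coordinate $j+1$ of an argument occurs, then its coordinate $j$ occurs earlier.*
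3. *Some letter is a $j$-th coordinate, and the first such letter lies in $W_j$.*

*Proof.* Pull the lexicographic order of $T$ back along $g$. This gives a total preorder on the vector space $\mathbb Q^{mk}$, invariant under translations and under positive rescalings of single coordinates. Discard the unit vectors equivalent to $0$, and give the others the sign that makes them positive.

For two such vectors $e,e'$, the comparison of $\lambda e$ with $\lambda'e'$ is the same for all $\lambda,\lambda'>0$. It is strict, since otherwise $e$ and $2e$ would be equivalent. Listing these vectors in decreasing order therefore makes the preorder lexicographic.

Each set $\{\bar a:g(\bar a)=_i g(0)\}$ is a convex subgroup, so it consists of the vectors that vanish on some prefix of the list. These prefixes define the segments, which proves 1.

If $e,e'$ are the unit vectors of coordinates $j,j+1$ of one argument, then all pairs $(0,e+\lambda e')$ with $\lambda\in\mathbb Q$ lie in one orbit. This proves 2.

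No $j$-th coordinate occurs before $W_j$, because $g$ preserves $=_{j-1}$. One occurs in $W_j$, because $g(x,\dots,x)$ preserves level $j$. This proves 3. ∎

We say that $f$ *follows* its $l$-th argument at scale $i$ on $A\subseteq T^k$ if, for all $\bar a,\bar b\in A$,
$$\bar a=_{i-1}\bar b\ \text{ and }\ a^l\prec_i b^l\quad\text{imply}\quad f(\bar a)\prec_i f(\bar b).$$
Here $=_{i-1}$ is read componentwise. If $f$ follows its $l$-th argument, then $f(h_1,\dots,h_k)$ follows whatever $h_l$ follows. Following also survives canonization for any subgroup of $G^k$ that preserves $A$.

The first $j$-th coordinate in the word has a positive sign if scale $j$ is ordered. Otherwise, we can make it positive by reversing that scale. After *correcting signs* in this way, a canonical member of $\mathcal C$ follows some argument at each scale.

A binary canonical $g(x,y)\in\mathcal C$ is *leading* if it follows $x$ at every scale. The first projection is an example. A leading operation acts on types, and we write $\rho_{g,\eta}(\xi)=g(\xi,\eta)$.

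Let $j=\ell(\eta)$. If $\eta$ is equality, or if $y_j$ is absent from the word, then $\rho_{g,\eta}$ is the identity. Otherwise, let $\mu$ be the number of coordinates of $x$ preceding $y_j$, and let $W_\nu$ contain $y_j$. Then $j\leq\mu\leq\nu\leq\mu+1$, and
$$\rho_{g,\eta}(\xi)=\begin{cases}\xi&\text{if }\ell(\xi)\leq\mu,\\ \kappa&\text{otherwise,}\end{cases}\tag{1}$$
where $\kappa$ is a fixed type of level $\nu$. We call $(\mu,\nu)$ the *rank* of this map. In all cases,
$$\ell(g(\xi,\eta))\leq\ell(\xi),\qquad\text{and}\qquad g(\xi,\eta)=\xi\ \text{ if }\ \ell(\xi)\leq\ell(\eta).\tag{2}$$
Moreover, $g$ is injective exactly when $y_m$ occurs in its word.

**Lemma 10.** *Let $U$ be a finite set of granules of scale $i-1$, and let $U'\subseteq U$. There is a binary $f\in\mathcal C$ that maps $\gamma^2$ into $\gamma$ for each $\gamma\in U$, and that follows at scale $i$ on $\gamma^2$ its first argument if $\gamma\in U'$ and its second argument otherwise.*

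*Proof.* The sets $U'$ for which $f$ exists form a Boolean algebra. Indeed, the projections give $\emptyset$ and $U$, swapping the arguments gives complements, and $f(f'(x,y),y)$ gives intersections. So it suffices to find, for each $\gamma_0\in U$, two such sets that differ exactly in $\gamma_0$.

Take $f$ whose local operation on $\gamma_0^2$ satisfies (P). Let $H\leq G$ consist of the maps that preserve each granule of $U\setminus\{\gamma_0\}$ and fix all other points. Canonize $f$ for $H^2$, which keeps (P) on $\gamma_0^2$.

The map $f(x,x)$ preserves levels and the order of the ordered scales. After composing with relabellings in $\mathcal C$ of the scales $1,\dots,i-1$, we may therefore assume that $f(\gamma^2)\subseteq\gamma$ for all $\gamma\in U$. For $\gamma\neq\gamma_0$, the restriction to $\gamma^2$ is canonical. It follows some argument at scale $i$, once we correct the sign inside $\gamma$.

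Now precompose the first argument with an increasing relabelling of scale $i$ that acts only inside $\gamma_0$. If its values there are negative, the result follows $x$ on $\gamma_0^2$. If they are positive, it follows $y$. This gives the two sets. ∎

**Proposition 11.** *If $m\geq1$, there is a binary $p\in\mathcal C$ with the following properties:*

- *$p(T^-\times T)\prec_1p(T^+\times T)$;*
- *on $T^-\times T$, it acts on types as a leading operation $g^-(x,y)$;*
- *on $T^+\times T$, it acts on types as a leading operation $g^+(y,x)$.*

*Proof.* Call $T^-\times T$ and $T^+\times T$ the lower and upper cells. Say that $p$ is *$i$-good* if it has the first property and, at each scale up to $i$, follows $x$ on the lower cell and $y$ on the upper cell. Property (P) gives a $1$-good operation. It suffices to find an $m$-good one and canonize it for $G^*\times G$.

Let $i\geq2$ and let $p$ be $(i-1)$-good. Canonize it for $G^*\times G$, and correct the sign at scale $i$ on each cell. If $p$ is now $i$-good, we are done. Otherwise, it follows the wrong argument at scale $i$ on some cell. Identify this cell with $T^2$, swapping the arguments if it is the upper cell. We obtain a canonical $h\in\mathcal C$ that follows $x$ at the scales $1,\dots,i-1$ and follows $y$ at scale $i$. Put
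$$p_1=h(p,x),\qquad p_2=h(p,y),\qquad q_2=h(p_1,p_2),\qquad q_1=h(q_2,p_1).$$
All four operations are $(i-1)$-good. At scale $i$, $q_1$ follows $x$ and $q_2$ follows $y$ everywhere.

On $T_{i-1}$, the operation $h$ is leading, so (2) gives $h(h(\xi,\eta),\xi)=h(\xi,\eta)$ there. Thus $q_1$ and $q_2$ produce the same types modulo $=_{i-1}$. Given a finite subset $A$ of the two cells, there is then $\alpha\in G$ with $\alpha q_1=_{i-1}q_2$ on $A$.

Let $U$ be the set of granules of scale $i-1$ met by $q_2(A)$, and let $U'$ contain those that come from the lower cell. No granule comes from both cells. With $f$ from Lemma 10, the operation $f(\alpha q_1,q_2)$ is $i$-good on $A$. Compactness gives an $i$-good operation. ∎

### 3.4 Combining Partial Solutions

The operation $p$ does not copy its arguments exactly, since by (1) each argument can disturb the other at fine scales. In this section, we show how to erase this disturbance.

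Fix $r\geq2$. A *network* $N$ over $\mathcal C$ has a finite set $V$ of variables and finitely many constraints. A constraint $c$ has a scope of at most $r$ variables, also written $c$, and a relation $R_c\subseteq T^c$ preserved by $\mathcal C$. We assume that every variable lies in some scope.

The *restriction* $N|_X$ projects each $R_c$ to $c\cap X$. The *quotient* $N^{[d]}$ keeps only the coordinates up to $d$. It is a network over the closure of the clone induced on $T_d$, which is again tame.

**Definition 12.** An *equality* of $N$ is a formula $u=_jv$ with $u,v$ in a common scope. It is *entailed* if all solutions satisfy it. It is *explicit* if it holds in every tuple of every constraint containing $u$ and $v$. The network is *saturated* if it is satisfiable and all its entailed equalities are explicit.

If $\mathcal C$ has an injective leading operation, a partial assignment is *sharp* when every equality $u=_mv$ that it satisfies is explicit. Otherwise, every partial assignment is sharp.

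Restrictions and quotients of a saturated network are saturated. A saturated network also has a sharp solution: if there is an injective leading operation, we use it to combine solutions that violate the non-explicit equalities.

Suppose that $m\geq1$ and that $N^{[m-1]}$ is saturated. List all pairs $(g_1,s_1),\dots,(g_n,s_n)$ consisting of a leading operation and a solution of $N^{[m-1]}$, taking one operation per word and one solution per orbit. This list is used only in proofs. Choose $r_{c,l}\in R_c$ that agrees with $s_l$ on the first $m-1$ coordinates, and put
$$w_c(t)=g_n(\cdots g_2(g_1(t,r_{c,1}),r_{c,2})\cdots,r_{c,n})\qquad(t\in T^c).$$
The map $w_c$ preserves $R_c$, and it acts on the type of each pair of variables separately.

Call $t'\in T^c$ a *perturbation* of $t$ if, for each $u,v\in c$, there are a leading $g$ and a tuple $t''\in R_c$ such that $t'$ and $g(t,t'')$ have the same type at $(u,v)$.

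**Lemma 13.** *Let $N^{[m-1]}$ be saturated, and let $s\colon V\to T$ be sharp. If each $R_c$ contains a perturbation $t_c$ of $w_c(s|_c)$, then $N$ has a sharp solution.*

*Proof.* Pad each $s_l$ with a last coordinate $0$. Let $s'$ be obtained from $s$ by the formula defining $w_c$, with the padded $s_l$ in place of $r_{c,l}$. By (2), $s'$ is sharp. We show that $s'|_c$, $w_c(s|_c)$ and $w_c(t_c)$ have the same types. Since $w_c(t_c)\in R_c$, this proves that $s'$ is a solution.

Fix $u,v\in c$, and let $\xi$ be the type of $s$ at $(u,v)$. Let $\mathcal R$ be the set of maps $\rho_{g,\eta}$ such that $g$ is leading and $\eta$ occurs in $R_c$ at $(u,v)$. At this pair, $w_c$ acts as a composition $\omega$ of members of $\mathcal R$.

A member of $\mathcal R$ with $\ell(\eta)\geq m$ fixes every type of level at most $\ell(\xi)$. Otherwise, by (2), $\xi$ would be equality, $\eta$ would have level $m$, and $g$ would be injective, which contradicts sharpness. Now the padded $s_l$ and $r_{c,l}$ have the same type at $(u,v)$ unless both have level at least $m$, and in that case both act trivially. So $s'$ has type $\omega(\xi)$ at $(u,v)$.

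It remains to show that $\omega\rho'\omega(\xi)=\omega(\xi)$ for all $\rho'\in\mathcal R$. Let $j$ be the least level occurring in $R_c$ at $(u,v)$. The case $j\geq m$ follows from the previous paragraph. So assume that $j<m$ and that $\mathcal R$ contains a map other than the identity.

Let $(\mu,\nu)$ be the lexicographically least rank in $\mathcal R$. By Lemma 9(2), some leading $g$ attains it with every $\eta$ of level $j$. By saturation, some $s_l$ has level exactly $j$ at $(u,v)$. Hence $\omega=\omega_1\rho\,\omega_2$, where $\rho$ has rank $(\mu,\nu)$ and $\omega_1,\omega_2$ are compositions of members of $\mathcal R$.

We claim that $\rho\pi\rho=\rho$ for every such composition $\pi$. A value of $\rho$ of level at most $\mu$ is fixed by all members of $\mathcal R$. The only other possible value is the constant $\kappa$ of (1), when $\nu=\mu+1$. In that case, every rank in $\mathcal R$ has second component greater than $\mu$. So $\pi(\kappa)$ has level greater than $\mu$, and $\rho$ sends it back to $\kappa$. This proves the claim, and therefore
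$$\omega\rho'\omega=\omega_1\,\rho\,(\omega_2\rho'\omega_1)\,\rho\,\omega_2=\omega.\qquad∎$$

The first consequence is an absorption argument in the sense of Barto and Kozik (2012).

**Proposition 14.** *Let $P$ and $Q$ be networks over $\mathcal C$ with the same scopes, and let $g$ be leading. Suppose that their relations satisfy $\emptyset\neq Q_c\subseteq P_c$ and $g(P_c,Q_c)\subseteq Q_c$. If $P$ is saturated, then so is $Q$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. By induction, $Q^{[m-1]}$ is saturated, so we can form the maps $w_c$ of $Q$. They also preserve $P_c$.

Let $s$ be a sharp solution of $P$, which is then sharp for $Q$. For any $t\in Q_c$, the tuple $g(w_c(s|_c),t)$ lies in $Q_c$ and is a perturbation of $w_c(s|_c)$. By Lemma 13, $Q$ has a solution $\sigma$.

For each solution $s'$ of $P$, the assignment $g(s',\sigma)$ solves $Q$. By (2), it violates every equality that $s'$ violates. So an equality entailed by $Q$ is entailed by $P$. It is thus explicit in $P$, and hence in $Q$. ∎

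Let $V$ be the disjoint union of $B$ and $C$. An assignment $\sigma\colon B\to T$ is *initial* if each $R_c$ contains a tuple $t$ that agrees with $\sigma$ on $c\cap B$ and satisfies $t(c\cap B)\prec_1t(c\cap C)$. If $\sigma$ is initial, $\sigma'$ solves $N|_B$ and $g$ is leading, then $g(\sigma,\sigma')$ is initial, by (2).

**Proposition 15.** *Let $N^{[m-1]}$ be saturated.*

1. *If $B$ has a sharp initial assignment and $N|_C$ has a sharp solution, then $N$ has a sharp solution.*
2. *If $B$ has an initial assignment and $N|_B$ and $N|_C$ are saturated, then $N$ is satisfiable.*

*Proof.* For 1, let $\sigma$ and $\tau$ be the two assignments. After translating $\tau$, their union $s$ satisfies $s(B)\prec_1s(C)$, and so it is sharp.

For a constraint $c$, let $t\in R_c$ witness that $\sigma$ is initial, and let $t'\in R_c$ agree with $\tau$ on $c\cap C$. By (2), some $\alpha\in G$ sends the $B$-entries of $w_c(t)$ into $T^-$ and its $C$-entries into $T^+$. With $p$ from Proposition 11, consider
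$$p\bigl(\alpha w_c(t),\ w_c(t')\bigr)\in R_c.$$
This tuple is a perturbation of $w_c(s|_c)$. The witness is $g^-$ on pairs inside $B$ and $g^+$ on pairs inside $C$. On pairs from $B\times C$, both tuples have type $\prec_1$. So Lemma 13 applies.

For 2, both restrictions have sharp solutions. If there is an injective leading $h$, replace the initial assignment $\sigma$ by $h(\sigma,\sigma')$, where $\sigma'$ is a sharp solution of $N|_B$. Then apply 1. ∎

### 3.5 Finding the First Granule

In this section, we find a set of variables that can fill the first coarse granule. We assume $m\geq1$ and fix $\beta$ such that $\mathcal C_1$ has (B), choosing $\beta=\wedge$ whenever possible.

For an assignment $t$ with values in $T^\geq$, let $Z(t)$ be the set of variables that it sends to $T^0$. Let $\mathcal B$ be the clone of members of $\mathcal C$ that preserve $T^0$, $T^+$ and the relation $(T^0)^2\cup(T^+)^2$. Let $\mathcal C^0$ be the closure of the restriction of $\mathcal B$ to $T^0$. We continue to number the scales of $T^0$ from $2$ to $m$.

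**Lemma 16.** *The clone $\mathcal C^0$ is tame. Moreover, there is a binary $q\in\mathcal B$ with the following properties.*

1. *Its restriction to $T^0$ is leading.*
2. *$Z(q(t,t'))$ equals $Z(t)\cap Z(t')$ if $\beta=\wedge$, $Z(t)\cup Z(t')$ if $\beta=\vee$, and $Z(t')$ if $\beta=\oplus$.*
3. *If $\beta\neq\wedge$ and $m\geq2$, then $q(T^0\times T^0)\prec_2q(T^+\times T^0)$ or $q(T^0\times T^0)\succ_2q(T^+\times T^0)$.*

*Proof.* By (B), some ternary $e\in\mathcal B$ acts as $\beta$ on membership in $T^0$. Canonize it for $(G^*)^3$, translate it so that $e(0,0,0)=0$, and correct signs on $T^0$. The operation
$$e\bigl(e(x,y,z),\ e(z,x,y),\ e(y,z,x)\bigr)$$
still acts as $\beta$. It follows $x$ at every scale on $T^0$, because $x$ is the $l$-th argument of the $l$-th inner term. Canonize and translate it as before, and call the result $e$ again. Then $q(x,y)=e(x,x,y)$ has properties 1 and 2.

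For 3, fix $z=q(a',b')$ with $(a',b')\in T^+\times T^0$. For $a,b\in T^0$, the type of $(q(a,b),z)$ does not depend on $a$. Suppose that $q(a,b)_2\leq z_2$ for some $b$. Given $a'',b''\in T^0$, choose $a\succ_2a''$. Then $q(a'',b'')\prec_2q(a,b)$, so $q(a'',b'')\prec_2z$. Thus either $q(T^0\times T^0)\prec_2z$ or $q(T^0\times T^0)\succ_2z$. Taking $b=b'$ and using canonicity shows that the alternative does not depend on $(a',b')$.

The clone $\mathcal C^0$ is admissible, since $\mathcal B$ contains $G^*$ and the relabellings of the unordered scales $i\geq2$. To prove that it is tame, fix $i\geq2$. For a ternary $f\in\mathcal C$ preserving the scale-$(i-1)$ granule of $0$, put
$$f^*=f\bigl(e(x,y,z),\ e(y,z,x),\ e(z,x,y)\bigr).$$
On $T^\geq$, the three inner values lie all in $T^0$ or all in $T^+$. If scale $1$ is ordered, then $f$ preserves $T^+$. Otherwise, $f$ sends $(T^+)^3$ outside $T^0$, and a relabelling that fixes $T^0$ makes it preserve $T^+$. So we may assume $f^*\in\mathcal B$.

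Let $\varepsilon$ be the local operation of $e$ at scale $i$ on the granule of $0$. We have shown that the slice $\mathcal C^0_i$ contains $\varepsilon$ and
$$\varphi^*=\varphi\bigl(\varepsilon(x,y,z),\ \varepsilon(y,z,x),\ \varepsilon(z,x,y)\bigr)$$
for every ternary $\varphi\in\mathcal C_i$. The operation $\varepsilon$ is canonical, follows $x$, and fixes $0$. So if $\varphi$ satisfies (P) in its first two arguments and ignores the third, then $\varphi^*(x,y,y)$ satisfies (P).

If $\varepsilon$ depends only on $x$, then $\varphi^*$ satisfies (B) whenever $\varphi$ does. Otherwise, by Lemma 9, $\psi(x,y)=\varepsilon(x,y,y)$ orders pairs lexicographically by $(x,y)$ or by $(x,-y)$. In both cases $\psi(x,\psi(x,y))$ orders them as $\mathrm{lex}$ does, which gives (B) with $\wedge$. ∎

For $S\subseteq V$, let $F_S$ be the network over $\mathcal C^0$ with variables $S$ and relations
$$\{t|_{c\cap S}: t\in R_c\cap(T^\geq)^c,\ Z(t)=c\cap S\}.$$
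A *front* of $N$ is a nonempty $S$ such that $F_S$ is satisfiable.

Solutions of $F_S$ are initial assignments. Conversely, take an initial assignment on a nonempty set, and let $S$ contain the variables with the least first coordinate. Then a translate of its restriction to $S$ solves $F_S$. In particular, a satisfiable network with $V\neq\emptyset$ has a front.

The next proof uses a minimal unsatisfiable set that no solution can split. This idea is related to Bulatov's (2017) treatment of semilattices of Mal'tsev blocks.

**Proposition 17.** *Suppose that satisfiability of networks is in P for every tame clone with fewer than $m$ scales. Given $N$ with $V\neq\emptyset$, one can in polynomial time find a front or conclude that $N$ is unsatisfiable. If $\beta=\wedge$, the front found is inclusion-minimal.*

*Proof.* The hypothesis also lets us test entailment with fewer than $m$ scales. To test $u=_jv$, we add in turn, for each $i\leq j$, the invariant constraints $\prec_i$ and $\succ_i$, or $D_i$, on $(u,v)$.

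We maintain relations $\hat R_c$ preserved by $\mathcal B$, starting from $\hat R_c=R_c\cap(T^\geq)^c$. Each is a union of boundedly many $G^*$-orbits, so operations on one constraint are table look-ups. Each repetition below deletes an orbit, so each loop makes linearly many repetitions.

A set $S$ is a *candidate* if each $\hat R_c$ contains a tuple $t$ with $Z(t)=c\cap S$. The candidates are the solutions of a Boolean network preserved by the ternary operation $\beta$. This network is Horn, dual Horn or affine (Schaefer 1978), so the candidates required below can be found in polynomial time.

For $X\subseteq V$ and a candidate $S$, define networks over $\mathcal C^0$ by the relations
$$P_X:\ \{t|_{c\cap X}:t\in\hat R_c,\ Z(t)\supseteq c\cap X\},\qquad Q_S:\ \{t|_{c\cap S}:t\in\hat R_c,\ Z(t)=c\cap S\}.$$
If $S\neq\emptyset$ and $Q_S$ is satisfiable, then $S$ is a front.

Let $X\subseteq S$. If $\beta=\wedge$, assume that $X=S$. If $\beta=\vee$, assume that $Z(t)\subseteq S$ for all tuples $t$ of all $\hat R_c$. By Lemma 16(2), Proposition 14 applies with $q$, and gives for every $d$:
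$$P_X^{[d]}\text{ saturated}\ \Longrightarrow\ (Q_S|_X)^{[d]}\text{ saturated}.\tag{3}$$

**Case $\beta=\wedge$.** For each variable $v$ separately, run the following loop.

1. Compute the least candidate $S$ containing $v$. Fail if there is none, or if $P_S$ is unsatisfiable.
2. If $P_S$ is saturated, return $S$. It is a front, by (3).
3. Otherwise, take a non-explicit equality entailed by $P_S$, impose it on the $\hat R_c$, and repeat.

Let $S'$ be a front containing $v$, and let $\sigma$ solve $F_{S'}$. The tuples witnessing $\sigma$ are never deleted. Indeed, as long as they are present, $S\subseteq S'$ and $\sigma|_S$ solves $P_S$. So the loop returns the least front containing $v$ whenever there is such a front. We output a smallest returned set. If there is none, $N$ is unsatisfiable.

**Case $\beta\in\{\vee,\oplus\}$.** For $j\geq2$, let $\Theta_j$ consist of the pairs $(a,a')$ of elements of $T^\geq$ with the following property: for all $f\in\mathcal B$ and all parameters $\bar b$ in $T^\geq$, the values $f(a,\bar b)$ and $f(a',\bar b)$ are $=_j$-equivalent or both lie in $T^+$.

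This is an equivalence relation. It is preserved by $\mathcal B$, as we see by changing one argument at a time. It contains the restriction of $=_j$, and its other pairs lie inside $T^+$.

We only impose conditions of the forms $v\in T^+$ and $\Theta_j(u,v)$. The $\hat R_c$ therefore stay invariant under translations with nonnegative first coordinate, because on a finite subset of $T^+$ such a translation agrees with a member of $G^*$. We maintain the invariant that *every solution $s\colon V\to T^\geq$ of $N$ satisfies all the $\hat R_c$*.

*Claim. If $P_Y^{[d]}$ is satisfiable and entails $u=_jv$, where $2\leq j\leq d$, then every such $s$ satisfies $\Theta_j(u,v)$.*

Choose $\sigma\colon Y\to T^0$ and tuples $t_c\in\hat R_c$ with $t_c=_d\sigma$ on $c\cap Y$. Given $f$ and $\bar b$, let $\alpha_l$ be the translation sending $\sigma(u)$ to the $l$-th parameter. Put $\chi=f(s,\alpha_1\sigma,\alpha_2\sigma,\dots)$ on $Y$. Since $\sigma(u)=_j\sigma(v)$, we have
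$$\chi(u)=f(s(u),\bar b)\qquad\text{and}\qquad\chi(v)=_jf(s(v),\bar b).$$
The tuples $q(f(s|_c,\alpha_1t_c,\alpha_2t_c,\dots),t_c)\in\hat R_c$ show that $q(\chi,\sigma)$ also gives a solution of $P_Y^{[d]}$. So it satisfies $u=_jv$. By Lemma 16(3), $\chi(u)$ and $\chi(v)$ lie both in $T^+$ or both in $T^0$. In the latter case, (2) gives $\chi(u)=_j\chi(v)$. This proves the claim.

Thus, whenever some $P_Y^{[d]}$ is satisfiable but not saturated, we can *refine*: imposing a suitable $\Theta_j(u,v)$ deletes a tuple and keeps the invariant. Run the following loop.

1. Compute a nonempty candidate $S$. If there is none, then $N$ is unsatisfiable, by the invariant. If $\beta=\vee$, take the largest candidate and impose $v\in T^+$ for all $v\notin S$.
2. If $Q_S$ is satisfiable, return $S$. Otherwise, $P_S$ is not saturated, by (3). If it is satisfiable, refine and repeat.
3. Decreasing $(X,d)$ from $(S,m)$, find an unsatisfiable $P_X^{[d]}$ such that $P_X^{[d-1]}$ and all $P_{X\setminus\{v\}}^{[d]}$ with $v\in X$ are satisfiable. Since $S$ is a candidate, $X\neq\emptyset$ and $d\geq2$. If one of these satisfiable networks is not saturated, refine and repeat.
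4. Otherwise, impose $v\in T^+$ for all $v\in X$, and repeat.

It remains to show that Step 4 keeps the invariant. Let $K=(Q_S|_X)^{[d]}$. This network is unsatisfiable, since its relations are contained in those of $P_X^{[d]}$. By (3), $K^{[d-1]}$ and all proper restrictions of $K$ are saturated.

Suppose that a solution $s\colon V\to T^\geq$ of $N$ has $B=Z(s)\cap X\neq\emptyset$. Then $C=X\setminus B$ is also nonempty, since otherwise $s$ would solve $P_X^{[d]}$. By Lemma 16(2), the maps $t\mapsto q(s,t)$ preserve the relations of $K$. By Lemma 16(3), either all their values place $B$ before $C$ at scale $2$, or all place $C$ before $B$. Recall that scale $2$ is the coarsest scale of $K$.

Take a solution $\sigma$ of the restriction of $K$ to the part that comes first. Then $q(s,\sigma)$ is an initial assignment for $K$. By Proposition 15(2), $K$ is satisfiable, a contradiction. ∎

### 3.6 Tractable Languages

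In this section, we assemble the algorithm and prove the classification.

**Theorem 18.** *For every fixed $m$, every tame clone $\mathcal C$ on $T_m$ and every fixed bound on the size of scopes, satisfiability of networks over $\mathcal C$ is in P.*

*Proof.* We use induction on $m$. For $m=0$, it suffices to check that no relation is empty. For $m\geq1$, run the following algorithm.

1. If $N^{[m-1]}$ is unsatisfiable, reject. If it entails a non-explicit equality, impose this equality on the constraints and restart.
2. Put $X=V$. While $X\neq\emptyset$:
   - Apply Proposition 17 to $N|_X$. Reject if it reports unsatisfiability. Otherwise, let $S$ be the front found, and let $F_S$ be its network.
   - If $\mathcal C$ has an injective leading operation, and all solutions of $F_S$ satisfy some equality $u=_mv$ that is not explicit in $N$, impose this equality and restart at Step 1.
   - Replace $X$ by $X\setminus S$.
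3. Accept.

There are at most $m|V|^2$ restarts, so the running time is polynomial.

Suppose that the algorithm accepts. In its last pass, $N^{[m-1]}$ is saturated, and each front has a sharp initial assignment. Indeed, if there is an injective leading operation, we use it to combine solutions of $F_S$ that violate the non-explicit equalities. Applying Proposition 15(1) from the last front to the first gives a solution of $N$.

Rejections are correct provided that the imposed equalities are entailed. This is clear in Step 1. For Step 2, let $h$ be injective and leading, and suppose that a solution $s$ of $N$ has $s(u)\neq s(v)$. For a solution $\sigma$ of $F_S$, the assignment $\sigma'=h(\sigma,s|_S)$ is initial for $N|_X$ and separates $u$ from $v$. Its variables with the least first coordinate form a front $S'\subseteq S$.

If $y_1$ is not in the first segment of the word of $h$, then $S'=S$. If it is, then $\mathcal C_1$ contains $\mathrm{lex}$, as in the proof of Lemma 16. In that case $\beta=\wedge$, so $S$ is minimal and again $S'=S$. Hence a translate of $\sigma'$ solves $F_S$ and separates $u$ from $v$, a contradiction. ∎

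**Theorem 19.** *Let $m$ be fixed, and let $\Gamma$ be a finite reduced language on $T_m$.*

1. *If each slice $\Gamma_i$ is preserved by one of the eight operations, which may depend on $i$, then $\mathrm{CSP}(\Gamma)$ is in P.*
2. *Otherwise, $\Gamma$ pp-constructs $K_3$, and $\mathrm{CSP}(\Gamma)$ is NP-complete.*

*Consequently, every finite language on $T_m$, reduced or not, has its CSP in P, or pp-constructs $K_3$ and has an NP-complete CSP.*

*Proof.* For 1, changing the sign of coordinate $i$ in all relations dualizes the $i$-th slice and leaves the others unchanged. So we may assume that each slice is preserved by $\min$, $\mathrm{mi}$, $\mathrm{mx}$ or $\mathrm{ll}$. By Proposition 8 and the observation following Definition 6, $\mathrm{Pol}(\Gamma)$ is tame. Theorem 18 applies.

For 2, some $\Gamma_i$ is preserved by none of the eight operations. By Proposition 8, it is not preserved by a constant operation either. Choose a finite $\Delta\subseteq\Gamma_i$ with the same properties. The language $\{R^{(i)}:R\in\Delta\}$ is pp-definable from $\Gamma$. It is homomorphically equivalent to $\Delta$, through the maps $a\mapsto a_i$ and $x\mapsto(0,\dots,0,x,0,\dots,0)$. Theorem 3 applies.

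The last statement follows from Proposition 5. ∎

**Example 20.** Choose any $o_1,\dots,o_m$ among the eight operations. The operation
$$(x,y)\mapsto\bigl(o_1(x_1,y_1),\dots,o_m(x_m,y_m)\bigr)$$
preserves the basic relations. So every finite language that it preserves is tractable: add the basic relations and apply Theorem 19.

Write $\leq_i$ for the lexicographic comparison of the first $i$ coordinates. When all the $o_i$ are $\mathrm{ll}$, the operation preserves each $\leq_i$ and is injective modulo each $=_i$. It therefore preserves the Ord-Horn clauses of Nebel and Bürckert (1995) at each scale. This recovers polynomial-time satisfiability for the classes of Cohen-Solal (2026).

**Example 21.** Let $M(x,y,z)$ state that exactly two of the three arguments attain the minimum. At a single scale, $\{M,\leq\}$ is NP-complete. Indeed, among the operations of Theorem 3 that give tractability, only $\mathrm{mx}$ preserves $M$, and it violates $\leq$.

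Now take two scales, days and exact instants. With $M$ on days and $\leq$ on instants, the fine scale is redundant and the problem remains NP-complete.

With $M$ on instants and $\leq$ on days, the problem is in P. To see this, let $z$ be the earlier of $x$ and $y$. Put $f(x,y)=(z_1,\iota_1(z_2))$ if $x\neq y$, and $f(x,y)=(z_1,\iota_2(z_2))$ otherwise. This operation acts as $\mathrm{mx}$ on instants and as $\min$ on days. It preserves both relations and all basic relations, so Theorem 19 applies.

### 3.7 Transfer

In this section, we pass from instants to intervals and boxes.

An *axis* consists of a time line $T_m$ and a nonempty set $L\subseteq\{\prec_1,\dots,\prec_m,=\}$. Its *entities* are the pairs $x=(x^-,x^+)$ whose type lies in $L$. For $L=\{\prec_1\}$, these are the intervals that remain intervals at every scale. An entity of type $\prec_i$ is a point at the scales coarser than $i$. When $L$ has several elements, it may be uncertain whether a variable denotes a point or an interval at a given scale.

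Given $n$ axes, a *box* consists of one entity on each axis. A *box relation* is a Boolean combination of basic relations between endpoints on a common axis. We say that $x$ *meets* $y$ on an axis if $x^+=y^-$ on that axis.

**Corollary 22.** *Fix finitely many axes. Let $\Gamma$ be a finite set of box relations, of any arity, that contains or pp-defines meets on each axis. Then $\mathrm{CSP}(\Gamma)$ is in P or NP-complete. In particular, this holds for every finite interval language that contains the basic multi-scale Allen relations.*

*Proof.* Let $\Lambda$ be the $n$-sorted point language obtained by reading each relation of $\Gamma$ as a relation on endpoints. Replacing boxes by their endpoints reduces $\mathrm{CSP}(\Gamma)$ to $\mathrm{CSP}(\Lambda)$.

Conversely, every instant of an axis is the start of some box and the end of some box. Represent an instant by a box that starts there. Two boxes have the same start on an axis exactly when some box meets both on that axis. A constraint of $\Lambda$ is thus simulated by its $\Gamma$-relation on fresh boxes, tied to the representatives by *same start* and *meets*.

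Now let the axes have $m_1,\dots,m_n$ scales, and cut the coordinates of $T_{m_1+\dots+m_n}$ into $n$ corresponding blocks. For $R\in\Lambda$, let $R'$ require two things:

- for each $k$, the arguments of sort $k$ agree on all blocks before the $k$-th;
- $R$ holds when each argument of sort $k$ is read in its $k$-th block.

These relations form a language $\Lambda'$ in the sense of Definition 1. An instance over $\Lambda$ is satisfiable exactly when its copy over $\Lambda'$ is, by padding with zeros in one direction and reading off blocks in the other. Conversely, splitting each variable into its blocks turns an instance over $\Lambda'$ into one over $\Lambda$ with equalities, which we remove by merging variables.

The three problems are therefore equivalent under polynomial-time many-one reductions, and Theorem 19 applies to $\Lambda'$. ∎

**Remark 23.** The same results hold for totally ordered qualitative scales, understood as nested discrete partitions of time into intervals that are chosen together with the solution. Numbering the granules turns such a solution into a solution in $T_m$. Conversely, the types of a finite tuple in $T_m$ are realized by suitable nested partitions. If exact instants are also compared, they count as one more scale.

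## 4 Conclusion

We classified the complexity of all finite constraint languages on instants over a fixed number of nested scales. However strongly a reduced language couples the scales, it is tractable unless it expresses an NP-complete temporal language inside a single scale. The dichotomy extends to intervals and boxes in the presence of *meets*, including entities that may be points at coarse scales.

Several questions remain. Our algorithm recurses on the scales, so the exponent of its running time grows with their number, and we do not know whether this can be avoided. We have not treated interval languages that cannot express *meets*. Finally, the proofs use nested scales whose granules have unboundedly many subdivisions. They do not cover weeks together with months, or granules of a prescribed size.
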